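# Semi-generic Logic Programs Are Well-Typed by Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider logic programs typed with parametric polymorphism, without subtyping, whose function symbols satisfy the transparency condition. Deransart and Smaus showed that for a *semi-generic* program and query, every most general derivation tree is well-typed. We give a short, self-contained proof. One left-to-right pass assigns a type to every argument in a derivation tree. Cutting each argument off where it disagrees with that type gives a well-typed derivation tree, of which the original is an instance. If the original is most general, the two trees differ only in the names of their variables. The proof uses neither a unification algorithm nor a criterion for unifiability.

**Key-words:** logic programming, prescriptive typing, subject reduction, head condition, derivation tree, truncation

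## 1 Introduction

A typed logic program is usually checked once and then executed without its types. This is justified by *subject reduction*: execution never leads from a well-typed query to an ill-typed one. For the polymorphic type system of Mycroft and O'Keefe [9], the standard guarantee [8] rests on two assumptions. The *transparency condition* says that the result type of a function symbol determines its argument types. The *head condition* says that a clause head has the declared type of its predicate, up to renaming.

Deransart and Smaus [4] restated subject reduction in terms of derivation trees and weakened the head condition. Their main result [4, Thm. 10] is:

> Semi-generic programs have subject reduction with respect to semi-generic queries.

Their proof studies unification twice. For types, it orders the equations of an entire tree so that a unifiability criterion applies. For terms, it follows Hill and Topor [8] and shows that the steps of a unification algorithm preserve typing. We know of no simpler earlier proof.

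We keep their division of the problem into types and terms, and replace each half by a direct construction. The main tool is the *truncation* of a term at a type. It adapts the decomposition of a term into a well-sorted top and its "aliens", which is familiar from term rewriting [10, 6]. Truncation shows that

> an ill-typed tree with a consistent assignment of types is not most general.

Section 2 fixes the definitions. Sections 3 and 4 contain the proof. Section 5 adds the link to SLD-derivations, which the main theorem does not need. Section 6 compares the proof with earlier work, and Section 7 concludes.

## 2 Preliminaries

The setting is that of [4], whose statements we cite by their numbers in the full version. A bar denotes a vector, possibly empty, and operations on vectors act componentwise.

We use one elementary fact about substitutions: two expressions that are instances of each other are variants. Indeed, if $E\delta\varepsilon=E$, then $x\delta\varepsilon=x$ for each variable $x$ of $E$. So $\delta$ maps these variables injectively to variables.

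### 2.1 Derivation Trees

**Definition 1.** A **skeleton** for a program $P$ is a finite ordered tree whose nodes are labelled by clauses of $P$ (**complete** nodes) or by $\bot$. The root is complete, and nodes labelled $\bot$ are leaves. A complete node $n$, with label $C_n$, has one child for each body atom of $C_n$.

If the $i$th child $n'$ of $n$ is complete, we say that the $i$th body atom at $n$ and the head at $n'$ are **linked**. Linked atoms must have the same predicate symbol.

**Definition 2.** A **derivation tree** $T$ based on a skeleton assigns a substitution $\theta_n$ to each complete node, such that linked atoms are equal in the clause instances $C_n\theta_n$. The atoms of these instances are the **node atoms** of $T$.

The **instance** $T\delta$ is the tree with clause instances $C_n\theta_n\delta$. We call $T$ **most general** if every derivation tree based on the same skeleton is an instance of $T$.

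A query $Q$ is represented by the clause $\mathtt{go}\leftarrow Q$, where $\mathtt{go}$ is a new predicate without arguments.

### 2.2 Typed Logic Programming

Types are first-order terms built from type constructors and **parameters**. We write $\mathit{pars}(o)$ for the set of parameters in $o$, and $\Theta$ for substitutions of types for parameters.

Each predicate symbol has a declared type $\bar\tau$. Each function symbol has a declared type $\bar\tau\to\tau$, which must satisfy the **transparency condition** $\mathit{pars}(\bar\tau)\subseteq\mathit{pars}(\tau)$.

A **variable typing** $U$ maps variables to types. The typing rules are:

- $U\vdash x:U(x)$.
- $U\vdash f(\bar t):\sigma$, if $U\vdash\bar t:\bar\sigma$ and $\bar\sigma\to\sigma$ is an instance of the declared type of $f$.
- $U\vdash p(\bar t)$, if $U\vdash\bar t:\bar\sigma$ and $\bar\sigma$ is an instance of the declared type of $p$.

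A query, clause or derivation tree is **well-typed** if a single $U$ types all its atoms (for a tree, all its node atoms). All program clauses are assumed to be well-typed.

**Definition 3.** A program $P$ has **subject reduction** wrt. a set $\mathcal Q$ of well-typed queries if, for each $Q\in\mathcal Q$, every most general derivation tree for $P\cup\{\mathtt{go}\leftarrow Q\}$ with root clause $\mathtt{go}\leftarrow Q$ is well-typed.

**Definition 4.** A **type clause** for $p_0(\bar t_0)\leftarrow p_1(\bar t_1),\dots,p_m(\bar t_m)$ is an expression
$$p_0(\bar\rho_0)\leftarrow p_1(\bar\rho_1),\dots,p_m(\bar\rho_m)$$
such that each $\bar\rho_i$ is an instance of the declared type of $p_i$, and some $U$ satisfies $U\vdash\bar t_i:\bar\rho_i$ for all $i$.

A **type skeleton** for a skeleton $S$ replaces each label $C_n$ by a type clause $D_n$ for $C_n$. A **solution** assigns a type substitution $\Theta_n$ to each complete node, such that linked atoms are equal in the instances $D_n\Theta_n$. The **head** of the solution is the head of the instance at the root.

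In [4], $D_n$ is always the most general type of $C_n$, with parameters renamed apart, and a type skeleton that has a solution is called *proper*. We allow any type clauses, so we need no theory of most general types.

## 3 Subject Reduction by Truncation

We first define truncation for terms, and then apply it to a whole tree.

### 3.1 Truncating a Term

Choose distinct variables $z_{t,\sigma}$, one for each term $t$ (well-typed or not) and each type $\sigma$. Define a variable typing $U_*$ and a substitution $\varepsilon$ by
$$U_*(z_{t,\sigma})=\sigma,\qquad z_{t,\sigma}\,\varepsilon=t.$$
Any given tree will involve only a finite part of each.

**Definition 5.** The **truncation** of $t$ at $\sigma$ is
$$
\lfloor t\rfloor_\sigma=
\begin{cases}
f(\lfloor\bar t\rfloor_{\bar\sigma}) & \text{if } t=f(\bar t)\text{ and some }\bar\sigma\to\sigma\text{ is an instance of the declared type of } f,\\
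z_{t,\sigma} & \text{otherwise.}
\end{cases}
$$

By transparency, $f$ and $\sigma$ determine $\bar\sigma$, so truncation is well defined. This is our only use of transparency.

**Example 1.** With the usual declarations for lists and integers,
$$\lfloor\,[1,[\,]]\,\rfloor_{\mathtt{list(int)}}=[1,\;z_{[\,],\mathtt{int}}],
\qquad
\lfloor\,[X|X]\,\rfloor_{\mathtt{list(int)}}=[\,z_{X,\mathtt{int}}\mid z_{X,\mathtt{list(int)}}\,].$$
A subterm of the wrong type is cut off, and a variable needed at two types is split in two.

**Lemma 1.**

1. For all $t$ and $\sigma$, we have $U_*\vdash\lfloor t\rfloor_\sigma:\sigma$ and $\lfloor t\rfloor_\sigma\,\varepsilon=t$.
2. Let $U\vdash t:\sigma$, and let $\theta$ and $\Theta$ be arbitrary. If $x\theta'=\lfloor x\theta\rfloor_{U(x)\Theta}$ for each variable $x$ of $t$, then $t\theta'=\lfloor t\theta\rfloor_{\sigma\Theta}$.

**Proof.** Both parts are by induction on $t$.

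(1) In the second case of Def. 5, the claims are the definitions of $U_*$ and $\varepsilon$. In the first case, they follow from the claims for $\bar t$ and the typing rule for $f$.

(2) For a variable, the claim is the hypothesis. If $t=f(\bar t)$, then $U\vdash\bar t:\bar\sigma$ for an instance $\bar\sigma\to\sigma$ of the declared type of $f$. Since $\bar\sigma\Theta\to\sigma\Theta$ is also such an instance,
$$\lfloor t\theta\rfloor_{\sigma\Theta}=f(\lfloor\bar t\theta\rfloor_{\bar\sigma\Theta})=f(\bar t\theta')=t\theta'.\qquad\square$$

### 3.2 Truncating a Derivation Tree

The next theorem contains [4, Thm. 8].

**Theorem 2.** Let $T$ be a derivation tree based on $S$, and suppose that some type skeleton for $S$ has a solution. Then $T$ is an instance of a well-typed derivation tree based on $S$. If $T$ is most general, then $T$ itself is well-typed.

**Proof.** Let $(\theta_n)$ be the substitutions of $T$, let $(\Theta_n)$ be the solution, and let $U_n$ be a variable typing witnessing the type clause $D_n$. For each variable $x$ of $C_n$, put
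$$x\theta'_n=\lfloor x\theta_n\rfloor_{U_n(x)\Theta_n}.$$
Let $p(\bar t)$ be an atom of $C_n$, and $p(\bar\rho)$ the corresponding atom of $D_n$. By Lemma 1(2),
$$p(\bar t)\theta'_n=p\bigl(\lfloor\bar t\theta_n\rfloor_{\bar\rho\Theta_n}\bigr).\tag{1}$$

Two linked atoms give the same vector $\bar t\theta_n$, because $T$ is a derivation tree. They give the same vector $\bar\rho\Theta_n$, because $(\Theta_n)$ is a solution. So by (1), the $\theta'_n$ define a derivation tree $T'$ based on $S$.

In (1), $\bar\rho\Theta_n$ is an instance of the declared type of $p$. Lemma 1(1) therefore shows that $U_*$ types every node atom of $T'$, and that $T'\varepsilon=T$.

If $T$ is most general, then $T'$ is also an instance of $T$. Hence $T$ is a variant of $T'$, and so it is well-typed. $\square$

## 4 Semi-generic Programs

### 4.1 The Condition

The argument positions of each predicate are partitioned into **head-generic** and **body-generic** ones. In the notation $p(\bar\alpha;\bar\beta)$, the vector $\bar\alpha$ fills the former and $\bar\beta$ the latter.

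**Definition 6.** A type clause
$$p_0(\bar\tau_0;\bar\sigma_{m+1})\leftarrow p_1(\bar\sigma_1;\bar\tau_1),\dots,p_m(\bar\sigma_m;\bar\tau_m)\tag{2}$$
is **semi-generic** if, for each $i\in\{0,\dots,m\}$:

- **(a)** $\bar\tau_i$ is a variant of the vector of declared types of the positions it fills;
- **(b)** $\bar\tau_i$ shares no parameter with an earlier entry of the list $\bar\tau_0,\bar\sigma_1,\bar\tau_1,\dots,\bar\sigma_m,\bar\tau_m$.

A clause is semi-generic if it has a semi-generic type clause. A program is semi-generic if all its clauses are, and a query $Q$ is semi-generic if $\mathtt{go}\leftarrow Q$ is.

In [4, Def. 11], these requirements are placed on the most general type of the clause. Condition 3 there gives (a), and conditions 1 and 2 together are (b). So Def. 6 covers all programs and queries that are semi-generic in the sense of [4].

**Remark.** As printed, condition 2 of [4, Def. 11] omits the substitution that turns the declared types into the types of the clause. The proof of Thm. 10 and Ex. 5 in [4] both apply the condition to the types of the clause, as we do.

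This reading is necessary. Declare $\mathtt q$ with type $(u;v)$, and equality with type $(u,u)$ and both positions head-generic. The clause $\mathtt q(X,Y)\leftarrow X=Y$ and the query $\mathtt q([Z],Z)$ would pass a test of condition 2 on declared types. Yet their resolvent $[Z]=Z$ is ill-typed.

### 4.2 Solving a Type Skeleton in One Pass

The following lemma says that a subtree accepts any admissible head-generic types, provided that it may choose the body-generic ones.

**Lemma 3.** Consider a type skeleton whose type clauses are all semi-generic, with root label (2). For every instance $\bar\alpha$ of the vector of declared head-generic types of $p_0$, there is a solution with head $p_0(\bar\alpha;\bar\beta)$ for some $\bar\beta$.

**Proof.** We use induction on the height of the tree. By (a), we can choose $\Theta$ with $\bar\tau_0\Theta=\bar\alpha$. We visit the children $i=1,\dots,m$ in order, skipping those labelled $\bot$, and update $\Theta$ as follows.

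The current $\bar\sigma_i\Theta$ is an instance of the declared head-generic types of $p_i$. By induction, the $i$th subtree has a solution with head $p_i(\bar\sigma_i\Theta;\bar\beta_i)$ for some $\bar\beta_i$. The argument vector of this head is an instance of the declared type of $p_i$, so by (a), $\bar\beta_i$ is an instance of $\bar\tau_i$. Redefine $\Theta$ on $\mathit{pars}(\bar\tau_i)$ so that $\bar\tau_i\Theta=\bar\beta_i$.

By (b), this does not change the value under $\Theta$ of any of $\bar\tau_0,\bar\sigma_1,\bar\tau_1,\dots,\bar\sigma_i$. So the $i$th pair of linked atoms is now equal, the earlier pairs remain equal, and still $\bar\tau_0\Theta=\bar\alpha$.

The final $\Theta$ at the root, together with the solutions of the subtrees, is the required solution. $\square$

**Theorem 4** (Deransart and Smaus). In the type system of Subsec. 2.2, every semi-generic program has subject reduction wrt. the semi-generic queries.

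**Proof.** Let $P$ and $Q$ be semi-generic, and let $T$ be a most general derivation tree for $P\cup\{\mathtt{go}\leftarrow Q\}$ with root clause $\mathtt{go}\leftarrow Q$. Choose a semi-generic type clause at each complete node. By Lemma 3, with $\bar\alpha$ empty, this type skeleton has a solution. By Thm. 2, $T$ is well-typed. $\square$

Lemma 3 does not assume that any terms are unifiable, so it also gives the property called *type unifiability* in [4]. If all positions are head-generic, Def. 6 reduces to the head condition, and every well-typed query is semi-generic.

**Example 2.** The first program of [4, Ex. 5] has the type clauses
$$\mathtt p(u;\mathtt{list}(v))\leftarrow\mathtt q(\mathtt{list}(u);w),\ \mathtt q(\mathtt{list}(w);v)
\qquad\text{and}\qquad
\mathtt q(u;\mathtt{list}(u)).$$
Put the first at the root and the second at both children, and start with $u\Theta=\mathtt{int}$. The first child receives $\mathtt{list}(\mathtt{int})$ and returns $\mathtt{list}^2(\mathtt{int})$, which becomes $w\Theta$. The second receives $\mathtt{list}^3(\mathtt{int})$ and returns $\mathtt{list}^4(\mathtt{int})$, which becomes $v\Theta$. The head of the solution is $\mathtt p(\mathtt{int};\mathtt{list}^5(\mathtt{int}))$.

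## 5 Operational Subject Reduction

A program has **operational subject reduction** wrt. $\mathcal Q$ if every query derived from a member of $\mathcal Q$ by SLD-resolution, with any selection of atoms, is well-typed. For completeness we also prove the remaining theorem of Deransart and Smaus [4, Thm. 7]. The idea of keeping copies of atoms is theirs. We apply it to the query, which avoids transforming the program.

**Proposition 5.** Subject reduction wrt. $\mathcal Q$ implies operational subject reduction wrt. $\mathcal Q$. The converse holds if $\mathcal Q$ is the set of all well-typed queries.

**Proof.** Let $T$ be most general, let $a$ be the node atom at a leaf labelled $\bot$, and let $h\leftarrow B$ be a clause renamed apart from $T$. Attach this clause at the leaf. Any derivation tree on the enlarged skeleton consists of $T\delta$ and $(h\leftarrow B)\delta$ for some unifier $\delta$ of $a$ and $h$. So such a tree exists exactly when $a$ and $h$ unify, and a most general unifier $\theta$ gives a most general tree.

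Up to renaming, the most general trees with root clause $\mathtt{go}\leftarrow Q$ are therefore exactly those grown from that clause by such steps. Each step acts as a resolution step on the sequence of atoms at the $\bot$-leaves. Thus every query derived from $Q$ consists, up to renaming, of node atoms of a most general tree. This proves the first claim.

For the converse, we show by induction on the number of steps that the list $R$ of all non-root node atoms is well-typed. Initially $R=Q$. If $R$ is well-typed, then so is the query $R,a$, since $a$ occurs in $R$. Resolving its last atom gives $(R,B)\theta$. This query is well-typed by assumption, and it lists the non-root node atoms of the enlarged tree. $\square$

In particular, a semi-generic program derives only well-typed queries from a semi-generic query.

## 6 What Has Become Simpler?

The whole proof of Thm. 4 consists of Lemma 1, Thm. 2 and Lemma 3. It relies on no cited result.

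**Terms.** The proof in [4] uses three lemmas from [8]. Typing is preserved by type substitutions, it is preserved by typed term substitutions, and a most general unifier of well-typed equations is a typed substitution [4, Lemmas 4–6]. The third is proved through the Martelli–Montanari algorithm, and so also depends on the correctness of that algorithm. A theorem from [3] then connects most general unifiers with most general trees.

Here, equation (1) does this work. It uses most generality directly from its definition, and it applies to every derivation tree on the skeleton.

**Types.** The proof in [4] collects the equations of the whole type skeleton, splits and orients each one, and builds a global order on them. It then checks the three hypotheses of a unifiability criterion [4, Prop. 9], which is stated there without proof.

Lemma 3 considers one clause at a time. Because its statement quantifies over all $\bar\alpha$, the solution of a subtree never has to be revised. No cycle of dependencies has to be excluded, and no substitution has to be propagated through other equations.

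**Origins of the ideas.** Type skeletons, semi-genericity and the order in which the tree is visited all come from [4]. That paper also points out the analogy with modes and with the replacement of unification by matching [1]. Lemma 3 is the classical left-to-right evaluation of an attribute grammar [2], with head-generic types inherited and body-generic types synthesised. The connection between such grammars and logic programs is developed in [3].

That transparent ("type preserving") function symbols make types dispensable during unification goes back to Hanus [7]. Replacing alien subterms by variables is standard in proofs that sorts can be added to or removed from a rewrite system [10, 6]. Our contribution is to apply this device, with variables indexed by a term and a type, to an entire polymorphically typed derivation tree. We have not seen it used for this theorem, although we were unable to consult the later journal article [5].

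## 7 Conclusion

We have proved subject reduction for semi-generic programs and queries under the assumptions of [4]. Each assumption has one role. Semi-genericity lets types be passed through a skeleton from left to right. Transparency makes truncation at these types well defined. Most generality forces truncation to be a renaming.

Theorem 2 does not depend on semi-genericity. It applies unchanged to any other condition that gives solutions of type skeletons, such as the refinements asked for in [4].
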